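# Existence, uniqueness, and multiplicity of stationary equilibria in the mean field Jacobi model of tourism

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yoshioka introduced a stationary mean field game in which travel demand is a controlled Jacobi diffusion under model uncertainty. For the utility $Qx-Px^2/2$, he found a closed-form solution and proved unique solvability of its consistency equation for small $P$. We study the game without a quadratic ansatz and allow boundary states. We assume positive volatility and keep his condition that the Hamiltonian be strictly convex at equilibrium. For bounded measurable utilities that are Lipschitz at the two endpoints, an equilibrium exists under mild conditions on the cost. For quadratic utilities with $P\ge0$ and $Q>0$, we determine all equilibrium laws and prove that uniqueness holds for every nondecreasing cost if and only if $Q\le P/2$ or $Q\ge P$. In the remaining range, a linear cost gives at most three equilibria, and we find the exact level of uncertainty at which multiplicity becomes possible. Uniqueness for nondecreasing costs extends to nondecreasing utilities. It also extends to symmetric unimodal utilities, provided that the discount rate is zero or the reversion rate is at least the squared volatility.

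**Keywords:** Jacobi diffusion; Mean field game; Model uncertainty; Multiple equilibria; Sustainable tourism

## 1. Introduction

### 1.1 Problem background

A destination threatened by overtourism can charge more when it is crowded. One expects this negative feedback to select a single level of demand. If it does not, the same policy may be compatible with both sustainable use and saturation of the site.

Yoshioka (2024) described this situation by a stationary mean field game (MFG) in the sense of Lasry and Lions (2007). Demand takes values in $[0,1]$, and the cost of changing it increases with the population mean. His Propositions 1–3 give a quadratic value function, conditional on a scalar consistency equation, and solve that equation uniquely when the curvature $P$ of the utility is sufficiently small. He notes that this does not establish uniqueness for the game itself. Nonquadratic utilities are treated numerically. A later paper (Yoshioka, 2025) concerns boundary hitting in a related model.

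Several theories are close to this problem. Porretta and Ricciardi (2020) treated MFGs in which the domain is invariant under every control. Lasry and Lions (1989) and Porretta and Ricciardi (2023) treated state constraints with nondegenerate noise. In the present game, the noise degenerates and the control decides whether the boundary is inaccessible, reflecting, or absorbing. Ferrari and Tzouanas (2025) studied stationary games of singular control under uncertainty. Munoz (2026) studied uniqueness in the Kuramoto game through a scalar consistency map, and Bardi and Fischer (2019) gave examples of nonuniqueness on a finite horizon. To our knowledge, Yoshioka's propositions remain the best available results for his game.

### 1.2 Aim and contribution

We aim to decide when this game has a stationary equilibrium and when it has only one. Equilibria are understood in the sense of Definition 1, under Assumptions 1 and 2.

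The first contribution is an existence theorem. It allows discontinuous utilities and needs no smallness condition. It includes the no-tourism and overtourism states, where the quadratic formula can violate the state constraint.

The second contribution is a sharp result for quadratic utilities. The small-$P$ hypothesis is replaced by a necessary and sufficient condition, and uniqueness is proved among all equilibria, whether quadratic or not. With a linear cost, multiplicity requires sufficiently strong model uncertainty.

The third contribution concerns nonquadratic utilities. For nondecreasing costs, we prove uniqueness when the utility is nondecreasing. We also prove it for symmetric unimodal utilities, in the ergodic case or when the reversion rate is at least the squared volatility. This covers the discontinuous example of Yoshioka (2024) at its nominal parameters. In the other direction, we give a sufficient condition for multiplicity in terms of the position and skewness of a smooth peak.

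### 1.3 Organization of this paper

Section 2 fixes the notation for Jacobi processes. Section 3 describes the game and states the results. Section 4 gives examples, and Section 5 lists the remaining questions. The proofs are in the Appendix.

## 2. Jacobi processes

Throughout, $D=(0,1)$, $\bar D=[0,1]$, $\sigma>0$, and

$$a(x)=\frac{\sigma^2}{2}x(1-x).$$

### 2.1 Jacobi-type process

A drift $\beta\in C(\bar D)$ is called *inward* if $\beta(0)\ge0\ge\beta(1)$. For such a drift and a standard Brownian motion $W$, consider

$$dX_t=\beta(X_t)\,dt+\sigma\sqrt{X_t(1-X_t)}\,dW_t. \tag{1}$$

A *stationary law* of $\beta$ is a probability measure $\mu$ on $\bar D$ that solves the Fokker–Planck (FP) equation

$$\int_{\bar D}(\beta\varphi'+a\varphi'')\,d\mu=0\quad\text{for all }\varphi\in C^2(\bar D). \tag{2}$$

This formulation allows mass at the endpoints.

### 2.2 Classical Jacobi process

If $\beta(x)=k(m-x)$ with $k>0$ and $m\in D$, the stationary law is the beta distribution with parameters $2km/\sigma^2$ and $2k(1-m)/\sigma^2$. Following Yoshioka (2024), we speak of *sustainable tourism* when both parameters are at least 1, and of *coexistence* when only the second is below 1. The point masses at 0 and 1 represent *no tourism* and *overtourism*.

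## 3. Mean field game

### 3.1 Controlled system and objective function

Fix a reversion rate $b>0$, an uncertainty parameter $\eta>0$, and a discount rate $\delta\ge0$. An agent chooses $u$ and nature chooses $v$ in

$$dX_t=(u_t+v_t-bX_t)\,dt+\sigma\sqrt{X_t(1-X_t)}\,dW_t,\qquad X_0=x.$$

For $\delta>0$ and a given population mean $m$, the agent maximizes and nature minimizes

$$J(x,u,v)=\mathbb E\int_0^\infty e^{-\delta t}\Big(f(X_t)-\frac{c(m)}2u_t^2+\frac{\eta}{2\sigma^2}v_t^2\Big)dt.$$

A progressively measurable pair $(u,v)$ is admissible if $\mathbb E\int_0^\infty e^{-\delta t}(u_t^2+v_t^2)\,dt<\infty$ and $X$ remains in $\bar D$.

In Yoshioka's notation, $v=\sigma\sqrt{X(1-X)}\,w$. We take $v$ as nature's control at the endpoints too, in agreement with his reduced optimality equation, which is imposed on $\bar D$. Set

$$M(m)=\frac12\Big(\frac1{c(m)}-\frac{\sigma^2}{\eta}\Big),$$

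with $M(0)=+\infty$ if $c(0)=0$.

Let $\mathcal F$ be the class of bounded Borel functions $F$ on $\bar D$ such that, for some $C$,

$$|F(x)-F(0)|\le Cx,\qquad |F(x)-F(1)|\le C(1-x).$$

The following assumptions are always in force.

**Assumption 1.** *The utility $f$ belongs to $\mathcal F$.*

**Assumption 2.** *The cost $c$ is continuous on $\bar D$ and positive on $(0,1]$, and $M(0)>0$. If $c(0)=0$, then $f(0)<\operatorname{ess\,sup}f$.*

The condition $M(0)>0$ is Assumption 5 of Yoshioka (2024).

### 3.2 Optimality system

The Hamilton–Jacobi–Bellman (HJB) equation is

$$M(m)(\Phi')^2-bx\Phi'+a\Phi''+f=\delta\Phi. \tag{3}$$

In the ergodic case $\delta=0$, the right-hand side is replaced by an unknown constant $H$, and we normalize $\Phi(0)=0$.

**Definition 1.** *An equilibrium is a triple $(m,\Phi,\mu)$ with $m\in\bar D$ and $0<M(m)<\infty$ such that:*

1. *$\Phi\in C^1(\bar D)$, $\Phi'$ is locally Lipschitz in $D$, and (3) holds almost everywhere;*
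2. *the drift $\beta=2M(m)\Phi'-bx$ is inward;*
3. *$\mu$ is a stationary law of $\beta$ with mean $m$.*

The condition $M(m)>0$ also appears in Proposition 1 of Yoshioka (2024). It is automatic if $c$ is nondecreasing and $M(1)>0$, as in his Proposition 3.

Condition 2 is automatic when the zero-flux FP equation has a probability density. Indeed, the function $a^{-1}\exp\int\beta/a$ is not integrable at an endpoint where $\beta$ points strictly outward.

### 3.3 Equilibria

Propositions 1–3 are the main results.

**Proposition 1 (existence and verification).** *For every $\delta\ge0$, an equilibrium exists. For each equilibrium drift and each initial point in $\bar D$, equation (1) has a pathwise unique strong solution in $\bar D$.*

*If $\delta>0$, put $u^*=\Phi'/c(m)$ and $v^*=-\sigma^2\Phi'/\eta$. Every admissible pair satisfies*

$$J(x,u,v)=\Phi(x)+\mathbb E\int_0^\infty e^{-\delta t}\Big[\frac{\eta}{2\sigma^2}\big(v_t-v^*(X_t)\big)^2-\frac{c(m)}2\big(u_t-u^*(X_t)\big)^2\Big]dt. \tag{4}$$

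*Thus $(u^*,v^*)$ is a feedback saddle point with value $\Phi$.*

For the utility $f(x)=Qx-Px^2/2$ with $P\ge0$, and for $n\ge0$, define $k=k(n)\ge b$ and $G(n)$ by

$$N(k):=(k-b)(k+b+\delta+\sigma^2)=2nP,\qquad G(n)=\frac{2nQ-(k-b)\sigma^2/2}{k(k+\delta)}. \tag{5}$$

This is the function $G$ of Yoshioka (2024). If $P>0$, then $G(n)=g(k(n))$, where

$$g(k)=q+\frac{Ak-B}{k(k+\delta)}=\frac{k-b}{k+\delta}\Big(q+\frac{B}{bk}\Big), \tag{6}$$

$$q=\frac QP,\qquad A=\sigma^2\Big(q-\frac12\Big),\qquad B=b\big(A+q(b+\delta)\big).$$

**Proposition 2 (quadratic utilities).** *Let $f(x)=Qx-Px^2/2$ with $P\ge0$ and $Q>0$.*

*(i) The equilibria correspond bijectively to the solutions of*

$$m=\min\{1,\max\{0,G(M(m))\}\},\qquad 0<M(m)<\infty. \tag{7}$$

*If $m\in D$, then $\Phi$ is a polynomial of degree at most two and $\beta(x)=k(M(m))(m-x)$. If $m\in\{0,1\}$, then $\mu$ is the point mass at $m$. If $G(M(m))\notin\bar D$, then $\Phi$ is not a polynomial of degree at most two.*

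*(ii) If $Q\le P/2$ or $Q\ge P$, there is exactly one equilibrium for every nondecreasing $c$. If $P/2<Q<P$, then for all $b,\sigma,\delta,\eta$ there is a strictly increasing $c$, with $M(1)>0$ and $G(M(1))<1$, that gives a continuum of equilibria.*

*(iii) Let $P/2<Q<P$ and $c(m)=c_1m$ with $c_1>0$. There are at most three equilibria. The numbers*

$$\theta^*=\inf\Big\{\frac{(Ng)'(k)}{-g'(k)}:\ k>b,\ g(k)<1,\ g'(k)<0\Big\},\qquad \eta^*=\frac{P\sigma^2}{\theta^*}$$

*are positive and finite. If $\eta\ge\eta^*$, the equilibrium is unique for every $c_1$. If $\eta<\eta^*$, there are exactly three equilibria for all $c_1$ in a nonempty open interval.*

**Proposition 3 (general utilities).**

*(i) If $f$ and $c$ are nondecreasing, there is exactly one equilibrium.*

*(ii) Suppose that $f(x)=f(1-x)$, that $f$ is nondecreasing on $[0,1/2]$, and that $\delta=0$ or $b\ge\sigma^2$. Then there is exactly one equilibrium for every nondecreasing $c$. Unless $f$ is almost everywhere constant, its law has a density and $0<m\le1/2$.*

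*(iii) Suppose that $f\in C^\infty(\bar D)$ attains its maximum only at $q\in D$, that $f''(q)<0$, and that*

$$\Lambda:=q-\frac12+\frac{q(1-q)f'''(q)}{4|f''(q)|}>0.$$

*For every integer $\ell\ge1$, there is a strictly increasing $c$ with $M(1)>0$ that gives at least $\ell$ equilibria with densities.*

#### 3.3.1 Derivation of the consistency equation

The proofs use the drift as the unknown. We call $\beta$ an *admissible drift for $F\in\mathcal F$* if it is inward, locally Lipschitz in $D$, and satisfies

$$a\beta'+\tfrac12\beta^2+F=V\ \text{ a.e.},\qquad V'=\delta\beta, \tag{8}$$

for some $V\in C^1(\bar D)$. Define

$$F_n=2nf+ba-\tfrac12b(b+\delta)x^2.$$

For $n=M(m)>0$, substitution shows that conditions 1 and 2 of Definition 1 are equivalent to admissibility of $\beta$ for $F_n$. The correspondence is $V=\delta(2n\Phi-bx^2/2)$ if $\delta>0$, and $V=2nH$ if $\delta=0$. In particular, $\beta$ determines $\Phi$.

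**Lemma 1.** *Let $\beta_1,\beta_2$ be admissible for $F^{(1)},F^{(2)}$. If $\delta=0$, assume that their four endpoint values are not all zero. Then there is no connected component of $\{x\in D:\beta_1(x)<\beta_2(x)\}$ on which $F^{(1)}-F^{(2)}$ is nondecreasing. In particular, $\beta_1\ge\beta_2$ if $F^{(1)}-F^{(2)}$ is nondecreasing on $D$.*

**Lemma 2.** *Every $F\in\mathcal F$ has an admissible drift such that*

$$\inf F\le V\le\sup F,\qquad |\beta|\le\sqrt{2(\sup F-\inf F)}. \tag{9}$$

*Suppose that $F^{(j)}\to F$ uniformly, with all these functions in $\mathcal F$, and that $\beta_j$ is such a drift for $F^{(j)}$. Then a subsequence of $\beta_j$ converges uniformly on $\bar D$ to an admissible drift for $F$.*

**Lemma 3.** *An admissible drift satisfies $\beta'\le C$ almost everywhere for some $C$. If $\beta(0)>0>\beta(1)$, its only stationary law has density*

$$p=\frac{\rho/a}{\int_D\rho/a},\qquad \rho(x)=\exp\int_{1/2}^x\frac{\beta}{a}. \tag{10}$$

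*Otherwise, its stationary laws are exactly the probability measures on $\{i\in\{0,1\}:\beta(i)=0\}$.*

For $n\ge0$, fix a drift $\beta_n$ for $F_n$ as in Lemma 2. By Lemma 1, it is the only admissible drift, except possibly when $\delta=0$ and all admissible drifts vanish at both endpoints. In either case, the set $\Gamma(n)$ of means of stationary laws does not depend on the choice. By Lemma 3, $\Gamma(n)$ is either a single point or $\bar D$. Since $\beta_0=-bx$, we have $\Gamma(0)=\{0\}$.

The equilibrium means are therefore exactly the solutions of

$$m\in\Gamma(M(m)),\qquad 0<M(m)<\infty. \tag{11}$$

When $\Gamma(n)$ is a single point, we identify it with that point. The drift and its stationary law are then unique.

**Remark 1.** Suppose that $\Gamma$ is single-valued and nondecreasing on $(0,\infty)$, and that $c$ is nondecreasing. Then there is at most one equilibrium. Indeed, two solutions $m<m'$ of (11) would satisfy $m=\Gamma(M(m))\ge\Gamma(M(m'))=m'$.

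#### 3.3.2 Implications of the results

Proposition 3 of Yoshioka (2024) perturbs the case $P=0$ with $Q$ fixed. Proposition 2 above shows that uniqueness for all nondecreasing costs persists up to $P=Q$, fails for $Q<P<2Q$, and returns for $P\ge2Q$. It also shows that his quadratic ansatz misses no equilibrium with a density.

Multiplicity comes from an overshoot. If $1/2<q<1$, formula (6) shows that the stationary mean approaches the preferred demand $q$ from above as $n\to\infty$. For large $n$, a higher control cost therefore raises mean demand, and congestion pricing becomes a positive feedback. The responsible coefficient is $A=-a'(q)$, so the effect is due to the state dependence of the noise. Proposition 3(iii) identifies the same mechanism for other smooth peaks.

## 4. Applications

### 4.1 Three tourism regimes under one policy

Take

$$b=\delta=1,\quad \sigma^2=10,\quad P=10,\quad Q=8,\quad \eta=\tfrac1{200},\quad c(m)=\tfrac{m}{2005}.$$

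Then $g(k)=0.8+(3k-4.6)/(k(k+1))$, and (7) is equivalent to

$$\Psi(k):=\big((k-1)(k+12)+20000\big)\min\{1,g(k)\}=20050.$$

The following sign changes locate three roots.

| Interval for $k$ | $\Psi$ at its ends (rounded) | Mean $m$ | Regime |
|---|---|---|---|
| $(4,5)$ | $20048.0,\ 20068.0$ | $1$ | overtourism |
| $(13,14)$ | $20076.9,\ 19892.5$ | in $(0.978,0.990)$ | coexistence |
| $(54,55)$ | $20043.7,\ 20124.4$ | in $(0.852,0.853)$ | sustainable tourism |

By Proposition 2(iii), there are no others. The parameters alone thus need not determine the tourism regime.

### 4.2 Case with a discontinuous utility

Yoshioka (2024) computed solutions for the indicator function of $(1/4,3/4)$, with nominal values $b=0.1$, $\sigma=0.2$, and $c(m)=5m$. Here $b\ge\sigma^2$, so Proposition 3(ii) applies. For every $\delta\ge0$ and $\eta>0$, there is exactly one equilibrium, and it has a density with mean in $(0,1/2]$. The proof also shows that this density is nonincreasing on $[1/2,1)$. In particular, it is bounded near the overtourism boundary.

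## 5. Conclusions

Under Assumptions 1 and 2, the stationary Jacobi game has an equilibrium. For quadratic utilities with $P\ge0$ and $Q>0$, uniqueness for all nondecreasing costs fails exactly when $P/2<Q<P$.

We do not know whether the restriction $b\ge\sigma^2$ is needed in the discounted case of Proposition 3(ii). We have not classified solutions with $M(m)\le0$. It also remains to determine which of several stationary equilibria the time-dependent game selects.

## Appendix

We use the variable $y=\int_{1/2}^x d\xi/a(\xi)$, which maps $D$ onto $\mathbb R$. A dot denotes $d/dy=a\,d/dx$. Differential relations hold almost everywhere, and $C$ denotes a constant that may change.

If $\beta$ is admissible for $F$, then $-\beta(1-x)$ is admissible for $F(1-x)$. This *reflection* transfers statements between the endpoints.

With $K=V-F$, equation (8) reads $\dot\beta=K-\beta^2/2$. A bounded function of $y$ cannot have a derivative with a nonzero limit at infinity. Hence

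$$K(i)=\tfrac12\beta(i)^2,\qquad i=0,1. \tag{12}$$

Finally, every smooth inward drift $\beta$ is admissible for any $F$ with

$$F'=\delta\beta-\beta\beta'-(a\beta')'. \tag{13}$$

### Proof of Lemma 1

Put $z=\beta_1-\beta_2$, $\gamma=(\beta_1+\beta_2)/2$, and $U=V_1-V_2-(F^{(1)}-F^{(2)})$. Then

$$az'+\gamma z=U,\qquad (V_1-V_2)'=\delta z. \tag{14}$$

Suppose that $F^{(1)}-F^{(2)}$ is nondecreasing on a component $I=(x_1,x_2)$ of $\{z<0\}\cap D$. Then $U$ is nonincreasing on $I$, and strictly decreasing if $\delta>0$.

We claim that $U(x_1+)\le0$. If $x_1>0$, then $z(x_1)=0$, and $U(x_1+)>0$ would make $z$ increase immediately to the right of $x_1$. If $x_1=0$, then (12) gives $U(0+)=\gamma(0)z(0)\le0$. In the same way, $U(x_2-)\ge0$.

It follows that $U=0$ on $I$, so $\delta=0$. On $I$, the function $z$ is then a nonzero multiple of $\exp(-\int\gamma\,dy)$. It cannot reach zero in $D$, so $I=D$. Boundedness of $z$ now forces $\gamma(0)=\gamma(1)=0$. Since both drifts are inward, all four endpoint values vanish, contrary to the assumption. □

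### Proof of Lemma 2

We approximate by Neumann problems, a standard device also used by Porretta and Ricciardi (2023). We repeatedly use one observation. If $K-r^2/2$ has a fixed sign and is bounded away from zero on an interval, then a solution of $\dot\beta=K-\beta^2/2$ can cross the level $r$ there in only one direction.

*Step 1: a bounded interval.* Let $R=\sqrt{2(\sup F-\inf F)}$. On $-L\le y\le L$, solve

$$\dot\beta=V-F-\tfrac12\min\{\beta^2,R^2\},\qquad \dot V=\delta a\beta,\qquad \beta|_{y=-L}=0,\quad V|_{y=-L}=\lambda.$$

The system is globally Lipschitz in $(\beta,V)$, so its solution depends continuously on $\lambda$.

If $V>\sup F$ and $\beta\ge0$ at some point, then $\beta>0$ at all later points. Indeed, $V$ does not decrease while $\beta\ge0$, and $\dot\beta>0$ when $\beta$ is close to zero. Likewise, if $V<\inf F$ and $\beta\le0$ at some point, then $\beta<0$ at all later points. Reflection gives the corresponding statements for earlier points, with the signs of $\beta$ reversed.

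Consequently, $\beta|_{y=L}$ is positive for $\lambda>\sup F$ and negative for $\lambda<\inf F$. Choose $\lambda$ so that it vanishes, and call the solution $(\beta_L,V_L)$. The four statements imply $\inf F\le V_L\le\sup F$. Hence $\dot\beta_L\le0$ wherever $|\beta_L|>R$. Since $\beta_L$ vanishes at both ends, $|\beta_L|\le R$, and the truncation is inactive.

*Step 2: the limit.* Extend $V_L$ by constants to $\bar D$. It is $\delta R$-Lipschitz in $x$, and the functions $\beta_L$ are uniformly Lipschitz in $y$. Along a sequence $L\to\infty$, we obtain $V_L\to V$ uniformly and $\beta_L\to\beta$ locally uniformly in $D$. The limit satisfies (8) and (9) in $D$.

The function $\beta$ has a limit at $x=0$. Otherwise, it would cross some level $r$ with $r^2\ne2K(0)$ in both directions arbitrarily close to 0. The limit satisfies (12).

If $K(0)=0$, then $\beta(0)=0$. If $K(0)>0$, then $V_L-F\ge K(0)/2$ on a fixed neighborhood of 0 for large $L$. Starting from zero, $\beta_L$ cannot become negative there, so $\beta(0)\ge0$. Reflection treats $x=1$. Thus $\beta$ is admissible.

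*Step 3: compactness.* Since $\beta_j(0)=\sqrt{2K_j(0)}$, the argument of Step 2 applies to $(\beta_j,V_j)$. Along a subsequence, $K_j\to K$ uniformly, $\beta_j\to\beta$ locally uniformly in $D$, and $\beta$ is admissible. By (12), $\beta_j(0)\to\beta(0)$.

For small $\varepsilon>0$, both levels $r_\pm=\beta(0)\pm\varepsilon$ satisfy $r_\pm^2\ne2K(0)$. Choose $x_0>0$ so that $r_-<\beta<r_+$ on $[0,x_0]$ and so that, for large $j$, each level can be crossed by $\beta_j$ in only one direction on $(0,x_0]$. For large $j$, both $\beta_j(0)$ and $\beta_j(x_0)$ lie strictly between the levels. Hence $r_-\le\beta_j\le r_+$ on $[0,x_0]$. Together with reflection, this proves uniform convergence. □

### Proof of Lemma 3

We have $|K(x)-K(0)|\le Cx$. If $\beta(0)=0$, then $a\beta'\le K\le Cx$, so $\beta'\le C$ near 0. If $\beta(0)>0$, then $z=\beta-\beta(0)$ satisfies

$$az'=K-K(0)-\tfrac12(\beta+\beta(0))z.$$

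Near 0, this gives successively $|z|'\le C$, $|z|\le Cx$, and $|z'|\le C$. Reflection and local Lipschitz continuity prove the first assertion.

Testing (2) with $\varphi'$ compactly supported in $D$ gives $(a\mu)'=\beta\mu$ in distributions. Thus $\mu|_D$ is a multiple of $(\rho/a)\,dx=\rho\,dy$.

If $\beta(0)=0$, then $\beta\le Cx$, so $\rho$ is bounded below by a positive constant near 0. The multiple must therefore be zero. The same holds if $\beta(1)=0$.

If $\beta(0)>0>\beta(1)$, then $\rho$ decays exponentially in $|y|$, and

$$\int_D(\beta\varphi'+a\varphi'')\frac\rho a\,dx=[\rho\varphi']_0^1=0.$$

In both cases, what remains of (2) is the condition $\mu(\{i\})\beta(i)=0$ for $i=0,1$. □

### Proof of Proposition 1

*Existence.* The values of $\Gamma$ are nonempty compact intervals. Its graph is closed: by Lemma 2 and weak compactness of probability measures on $\bar D$, we can pass to the limit in (2).

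Suppose first that $c(0)>0$. Kakutani's fixed point theorem gives $m\in\Gamma(\max\{M(m),0\})$. If $M(m)\le0$, then $m=0$, which contradicts $M(0)>0$. Hence (11) holds.

Suppose now that $c(0)=0$. By Assumption 2, there is a bounded $y$-interval on which the average $\bar f$ of $f$ exceeds $f(0)$. For $n\ge1$, (9) gives $|\beta_n|\le C\sqrt n$, so the oscillation of the associated $V$ is at most $C\sqrt n$. Averaging (8) over this interval yields

$$\min V\ge2n\bar f-C\sqrt n.$$

Every stationary law $\mu$ of $\beta_n$ satisfies

$$\int(F_n-V)\,d\mu=\frac12\int\beta_n^2\,d\mu\ge0.$$

For a density, this follows from $[\rho\beta_n]_0^1=0$. For a boundary law, it follows from (12). Therefore

$$f(0)+C\int x\,d\mu\ge\int f\,d\mu\ge\bar f-Cn^{-1/2},$$

and $\min\Gamma(n)\ge m_0$ for some $m_0>0$ and all large $n$.

Choose $\varepsilon\in(0,m_0)$ so small that $M(\varepsilon)$ is in this range. Apply the first case to the cost $c(\max\{m,\varepsilon\})$. The resulting fixed point exceeds $\varepsilon$, so it solves (11).

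*The controlled process.* Extend $\beta$ by constants and the diffusion coefficient by zero outside $\bar D$. The coefficients are bounded and continuous, so a weak solution exists. It cannot leave $\bar D$, because outside $\bar D$ there is no noise and the drift does not point away from $\bar D$.

The diffusion coefficient is $1/2$-Hölder. Hence the difference of two solutions driven by the same noise has zero local time at 0 (Revuz and Yor, 1999, Section IX.3). Tanaka's formula, the bound $\beta'\le C$, and Gronwall's lemma give pathwise uniqueness. By the Yamada–Watanabe theorem, the solution is strong.

*Verification.* By (3) and (12), $a\Phi''$ has a bounded Borel version that vanishes at the endpoints and makes (3) true on all of $\bar D$.

Let $\Phi_\varepsilon$ equal $\Phi$ on $[\varepsilon,1-\varepsilon]$, with an affine $C^1$ extension outside. Its derivative is Lipschitz. Itô's formula therefore holds for $\Phi_\varepsilon$, by the Itô–Tanaka and occupation time formulas (Revuz and Yor, 1999, Section VI.1). Apply it to $e^{-\delta t}\Phi_\varepsilon(X_t)$, take expectations, and let $\varepsilon\to0$ and then $t\to\infty$. Dominated convergence and (3) give

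$$-\Phi(x)=\mathbb E\int_0^\infty e^{-\delta t}\big[(u_t+v_t)\Phi'(X_t)-M(m)\Phi'(X_t)^2-f(X_t)\big]dt.$$

Adding $J$ and completing the squares proves (4). □

### Proof of Proposition 2

*(i)* Fix $n>0$. By (5) and (13), for $r\in\bar D$ the drift $k(r-x)$ is admissible for

$$F_n+k(k+\delta)(r-G(n))x.$$

We apply Lemma 1 in three cases.

- If $G(n)\in\bar D$, then $\beta_n=k(G(n)-x)$.
- If $G(n)>1$, then $\beta_n\ge k(1-x)$, so $\beta_n(0)>0=\beta_n(1)$.
- If $G(n)<0$, then $\beta_n\le-kx$, so $\beta_n(0)=0>\beta_n(1)$.

Lemma 3 gives $\Gamma(n)=\min\{1,\max\{0,G(n)\}\}$, and (11) becomes (7).

If $\Phi$ has degree at most two, then $\beta=\alpha-k'x$ with $0\le\alpha\le k'$. Comparing coefficients in (13) gives $k'=k$ and $\alpha=kG(n)$. Hence $G(n)\in\bar D$.

*(ii)* If $P=0$, then $G(n)=2nQ/(b(b+\delta))$ is increasing. Let $P>0$, so that $k(n)$ increases from $b$ to infinity.

If $q\le1/2$, then $A\le0$. When $B\ge0$, the first expression in (6) is nondecreasing. When $B<0$, the second shows that $\max\{g,0\}$ is a product of nonnegative nondecreasing functions. Thus $\Gamma$ is nondecreasing.

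If $q>1/2$, then $A,B>0$, and

$$g'(k)=\frac{-Ak^2+2Bk+B\delta}{k^2(k+\delta)^2}.$$

So $g$ increases from $g(b)=0$ to a maximum at

$$k^*=\frac{B+\sqrt{B^2+AB\delta}}{A}>b,$$

and then decreases strictly to $q$. For $q\ge1$, it follows that $\Gamma$ is nondecreasing. Proposition 1 and Remark 1 now prove the uniqueness assertions.

Let $1/2<q<1$. On a compact interval of sufficiently large $n$, the function $G$ is strictly decreasing, with image $[m_1,m_2]\subset(q,1)$. Define $M$ on $[m_1,m_2]$ as its inverse. Extend $M$ to a positive, continuous, strictly decreasing function on $\bar D$, with $M(1)$ so small that $G(M(1))<1$. For the cost

$$c=(2M+\sigma^2/\eta)^{-1}, \tag{15}$$

every $m\in[m_1,m_2]$ solves (7).

*(iii)* Put $\theta=P\sigma^2/\eta$. Equation (7) is equivalent to

$$\Psi(k):=(N(k)+\theta)\min\{1,g(k)\}=P/c_1,\qquad k>b. \tag{16}$$

Here $\Psi(b)=0$ and $\Psi(k)\to\infty$ as $k\to\infty$.

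A root of (16) with $g\le1$ is a root of the quartic polynomial

$$\Pi(k)=k(k+\delta)\big[(N(k)+\theta)g(k)-P/c_1\big].$$

Since $\Pi(b)<0$ and the leading coefficient is positive, $\Pi$ has at most three roots in $(b,\infty)$.

Equation (16) has at most one root $k_0$ with $g(k_0)>1$, because $N$ is increasing. If there is one, then $\Pi(k_0)>0$, so $\Pi$ has a root in $(b,k_0)$. At that root $N+\theta<P/c_1$, so it does not solve (16). The total number of roots of (16) is therefore at most three.

By (6),

$$Ng=\frac{k-b}{k}\cdot\frac{k-b}{k+\delta}\,(k+b+\delta+\sigma^2)\Big(qk+\frac Bb\Big).$$

All four factors are positive and have positive derivatives for $k>b$. Hence $\Theta=(Ng)'/(-g')$ is positive on $(k^*,\infty)$. It tends to infinity at both ends of this interval. The set in the definition of $\theta^*$ is an interval $(k_1,\infty)$ with $k_1\ge k^*$, so $0<\theta^*<\infty$.

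On $[b,k_1]$, the function $\min\{1,g\}$ is nondecreasing, and $\Psi$ is strictly increasing. On $(k_1,\infty)$,

$$\Psi'=(-g')(\Theta-\theta).$$

If $\theta\le\theta^*$, this derivative is nonnegative and has finitely many zeros, so (16) has exactly one root. If $\theta>\theta^*$, there are $k'<k''$ with $\Psi(k')>\Psi(k'')$. Every level strictly between these two values is attained at least three times, and hence exactly three times. □

### Two auxiliary lemmas

**Lemma 4.** *Let $\beta^0,\beta^1\in C(\bar D)$ both be positive at 0 and negative at 1. Put $z=\beta^1-\beta^0$. For $s\in[0,1]$, let $p_s$ be the density (10) of $\beta^s=\beta^0+sz$, and let $m_s$ be its mean. Then*

$$\frac{dm_s}{ds}=\int_0^1\frac{zT_s}{a}\,dx,\qquad T_s(x)=\int_x^1(\xi-m_s)p_s(\xi)\,d\xi\ge0. \tag{17}$$

*Proof.* In the variable $y$, the unnormalized densities decay exponentially, uniformly in $s$. Their logarithmic derivative in $s$ is $\int_0^y z\,dy=O(|y|)$. Thus $dm_s/ds$ is the covariance of this function with $x$. The function $T_s$ decays exponentially in $|y|$, so integration by parts gives the formula. Finally, $T_s$ vanishes at both endpoints, increases up to $m_s$, and then decreases. □

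**Lemma 5.** *If $f\ge f(0)$ and $f$ is not almost everywhere constant, then $\beta_n(0)>0$ for every $n>0$.*

*Proof.* Put $\psi=(\beta_n+bx)/(2n)$. The HJB equation takes the form

$$a\psi'=Z-(f-f(0))-n\psi^2+bx\psi,\qquad Z'=\delta\psi. \tag{18}$$

By (12), the right-hand side of the first equation vanishes at both endpoints.

Suppose that $\beta_n(0)=0$. Then $\psi(0)=Z(0)=0$. With $S(x)=\max_{[0,x]}\psi\ge0$, equation (18) gives $a\psi'\le(\delta+b)xS$. Gronwall's lemma on compact subintervals of $[0,1)$ yields $S=0$.

Hence $\psi\le0$ and $Z\le0$, so all four terms on the right of (18) are nonpositive. Each must vanish at 1, which gives $\psi(1)=0$. Since $\psi$ is nonincreasing and $\psi(0)=0$, we obtain $\psi=0$. Then $f=f(0)$ almost everywhere, a contradiction. □

### Proof of Proposition 3

For (i) and (ii), Proposition 1 and Remark 1 reduce uniqueness to showing that $\Gamma$ is single-valued and nondecreasing. If $f$ is almost everywhere constant, then $\beta_n=-bx$ and $\Gamma=0$. Otherwise, Lemma 5 gives $\beta_n(0)>0$ for $n>0$. Thus $\Gamma$ is single-valued, and Lemma 1 is available even when $\delta=0$. Fix $n_1>n_2>0$.

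*(i)* Lemma 1 gives $\beta_{n_1}\ge\beta_{n_2}$. If $\beta_{n_1}(1)=0$, then $\Gamma(n_1)=1$. Otherwise, both drifts are negative at 1, and Lemma 4 applies. In either case, $\Gamma(n_1)\ge\Gamma(n_2)$.

*(ii)* Here the two drifts need not be ordered, so we compare the two halves of the interval. The statement was suggested by the second Griffiths inequality for ferromagnets (see Ginibre, 1970), although the proof does not use it. For any function $\varphi$, write $\tilde\varphi(x)=\varphi(1-x)$.

*Step 1: bounds on each drift.* The function $\tilde F_n-F_n=b(b+\delta)(x-1/2)$ is increasing. Reflection and Lemma 1 give

$$\beta_n+\tilde\beta_n\le0. \tag{19}$$

In particular, $\beta_n(1/2)\le0$ and $\beta_n(1)\le-\beta_n(0)<0$. The stationary law therefore has a density.

If $b\ge\sigma^2$, we also have

$$\beta_n\le a'\quad\text{on }[1/2,1]. \tag{20}$$

Indeed, by (13), the drift $a'=-\sigma^2(x-1/2)$ is admissible for

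$$F^\circ=-\tfrac12\sigma^2(2\sigma^2+\delta)(x-\tfrac12)^2.$$

On $[1/2,1]$, the utility $f$ is nonincreasing, and

$$F_0'=-b(b+\delta+\sigma^2)(x-\tfrac12)-\tfrac12b(b+\delta)\le(F^\circ)'.$$

So $F^\circ-F_n$ is nondecreasing there. Since $\beta_n(1/2)\le a'(1/2)$, a failure of (20) would give a component of $\{a'<\beta_n\}\cap D$ inside $(1/2,1)$. Lemma 1 excludes this.

*Step 2: the difference of the drifts.* Put $z=\beta_{n_1}-\beta_{n_2}$, $\gamma=(\beta_{n_1}+\beta_{n_2})/2$, and

$$\Delta(x)=\int_{1-x}^x z(\xi)\,d\xi,\qquad x\in[1/2,1].$$

Then $\Delta'=z+\tilde z$. Subtracting (14) at $1-x$ from (14) at $x$ and using the symmetry of $f$, we find

$$a\Delta''+\gamma z-\tilde\gamma\tilde z=\delta\Delta.$$

We distinguish two cases on $[1/2,1]$, recalling that $\gamma+\tilde\gamma\le0$.

- If $z(1/2)\ge0$, Lemma 1 gives $\tilde z\ge0$. Hence $\gamma z-\tilde\gamma\tilde z=\gamma\Delta'-(\gamma+\tilde\gamma)\tilde z\ge\gamma\Delta'$.
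- If $z(1/2)<0$, Lemma 1 with the drifts exchanged gives $z\le0$. Hence $\gamma z-\tilde\gamma\tilde z=-\tilde\gamma\Delta'+(\gamma+\tilde\gamma)z\ge-\tilde\gamma\Delta'$.

Set $\hat\gamma=\gamma$ in the first case and $\hat\gamma=-\tilde\gamma$ in the second. In both cases $\hat\gamma(1)<0$. With $\omega=\exp\int_{1/2}^x\hat\gamma/a$, we obtain

$$(\omega\Delta')'\le\delta\omega\Delta/a,\qquad \Delta(1/2)=0,\qquad \lim_{x\to1}\omega\Delta'=0. \tag{21}$$

Suppose that $\Delta$ is negative somewhere. Then there is a point at which $\Delta$ and $\Delta'$ are both negative. By (21), $\omega\Delta'$ is nonincreasing from that point onward, and both functions remain negative. This contradicts the limit in (21). Hence $\Delta\ge0$.

Since $\Delta'(1/2)=2z(1/2)$, the second case is impossible. We conclude that

$$\Delta\ge0\quad\text{and}\quad\tilde z\ge0\qquad\text{on }[1/2,1]. \tag{22}$$

If $\delta=0$, then (21) also gives $\Delta'\ge0$.

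*Step 3: the weight in (17).* Let $\beta$ be a convex combination of $\beta_{n_1}$ and $\beta_{n_2}$, and let $p,m,T$ be as in Lemma 4. The drift $\beta$ satisfies (19), and also (20) if $b\ge\sigma^2$.

On $[1/2,1)$, the ratio $r=p/\tilde p$ starts at 1 and satisfies $(\log r)'=(\beta+\tilde\beta)/a\le0$. Hence $m\le1/2$. Moreover,

$$(\tilde T-T)'=(p+\tilde p)\Big[\frac12-m-\Big(x-\frac12\Big)\frac{1-r}{1+r}\Big].$$

The bracket is nonincreasing, and $\tilde T-T$ vanishes at $1/2$ and at 1. Therefore $\tilde T\ge T$ on $[1/2,1]$. With (22), this gives

$$\int_0^1\frac{zT}{a}\,dx=\int_{1/2}^1\frac{zT+\tilde z\tilde T}{a}\,dx\ge\int_{1/2}^1\Delta'\,\frac Ta\,dx. \tag{23}$$

If $\delta=0$, the last integral is nonnegative.

Suppose instead that $b\ge\sigma^2$. By (20), $p'=(\beta-a')p/a\le0$ on $[1/2,1)$. Thus

$$T(x)\le p(x)(1-x)\Big(\frac{1+x}{2}-m\Big),$$

and consequently

$$a^2\Big(\frac Ta\Big)'=\frac{\sigma^2}{2}\big[(2x-1)T-(x-m)x(1-x)p\big]\le-\frac{\sigma^2}{2}(1-x)^2\Big(\frac12-m\Big)p\le0.$$

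So $T/a$ is nonnegative and nonincreasing on $[1/2,1)$. Since $\Delta\ge0$ and $\Delta(1/2)=0$, integration by parts shows that the last integral in (23) is again nonnegative.

In both cases, Lemma 4 yields $\Gamma(n_1)\ge\Gamma(n_2)$.

*(iii)* Put $P=|f''(q)|$ and $\kappa=\sqrt{2nP}$. We show that $\beta_n$ has a stationary density for large $n$ and that

$$\lim_{n\to\infty}\kappa\,(\Gamma(n)-q)=\sigma^2\Lambda. \tag{24}$$

Write $f(q)-f(x)=\frac P2(q-x)^2h(x)^2$, where $h$ is smooth and positive on $\bar D$ and $h(q)=1$. Define

$$\phi_0=(q-x)h,\qquad \phi_1=\frac{\delta\int_q^x\phi_0-a\phi_0'-a(q)}{\phi_0}.$$

The only zero of $\phi_0$ is $q$, where $\phi_0'(q)=-1$ and $\phi_0''(q)=f'''(q)/(3P)$. The numerator of $\phi_1$ vanishes at $q$. Thus $\phi_1$ is smooth, and

$$\phi_1(q)=a(q)\phi_0''(q)-a'(q).$$

Fix $\varepsilon>0$ and set $\beta^\pm=\kappa\phi_0+\phi_1\pm\varepsilon/h$. For large $n$, these drifts are positive at 0 and negative at 1. By (13), they are admissible for functions $F^\pm$ with

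$$(F^\pm)'=-\kappa^2\phi_0\phi_0'+\kappa\big[\delta\phi_0-(\phi_0\phi_1)'-(a\phi_0')'\pm\varepsilon\big]+O(1)=F_n'\pm\varepsilon\kappa+O(1),$$

uniformly on $\bar D$. For large $n$, Lemma 1 gives $\beta^-\le\beta_n\le\beta^+$. By Lemmas 3 and 4, $\beta_n$ has a stationary density, and $m^-\le\Gamma(n)\le m^+$, where $m^\pm$ are the stationary means of $\beta^\pm$.

In the variable $y$, the stationary density of $\beta^\pm$ is proportional to

$$\exp\Big(\kappa\int\phi_0\,dy+\int(\phi_1\pm\varepsilon/h)\,dy\Big).$$

The first integral has a unique nondegenerate maximum at $x=q$ and decreases linearly as $|y|\to\infty$. The second is $O(|y|)$ and does not depend on $\kappa$. For $X$ with this law, Laplace's method gives

$$\kappa\,\mathbb E(X-q)^2\to a(q),\qquad \kappa\,\mathbb E|X-q|^3\to0.$$

Taking $\varphi(x)=x$ in (2) gives $\mathbb E\beta^\pm(X)=0$. A Taylor expansion at $q$ then yields

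$$\kappa(m^\pm-q)\to\tfrac12a(q)\phi_0''(q)+\phi_1(q)\pm\varepsilon=\sigma^2\Lambda\pm\varepsilon.$$

Letting $\varepsilon\to0$ proves (24).

Since $\Lambda>0$, we can choose large $n_1<\dots<n_\ell$ such that $1>\Gamma(n_1)>\dots>\Gamma(n_\ell)>q$. Take a positive, continuous, strictly decreasing $M$ on $\bar D$ with $M(\Gamma(n_j))=n_j$ for every $j$, and define $c$ by (15). Each $\Gamma(n_j)$ then solves (11). □
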